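# The exact value of over-segmentation in multiple change-point estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A method that returns more candidates than there are change-points can be judged by the largest distance from a true change-point to the nearest candidate. We determine how small this distance can be for a given number of candidates. The noise is Gaussian with variance $\sigma^2$, there are $K\to\infty$ well-separated change-points among $n$ observations, and the jumps are at least $J$, where $J^2=o(\sigma^2\log K)$. With $\lfloor xK\rfloor$ candidates, $x\ge1$ being fixed, the minimax distance is asymptotic to
$$\frac{4}{\lfloor x\rfloor+\lceil x\rceil-1}\cdot\frac{\sigma^2\log K}{J^2}.$$
We also resolve each discontinuity of this step function. For example, $K+K^\gamma$ candidates, $0\le\gamma<1$, give the constant $2+2\sqrt{1-\gamma^2}$. The lower bounds hold for all estimators. They are attained by a linear-time procedure that knows the parameters of the signal class. The total variation estimator of Harchaoui and Lévy-Leduc reaches the constant 4, but in the worst case it cannot go below 4 with $o(n\min(1,J^2/\sigma^2))$ candidates.

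*Key words and phrases.* Change-point estimation, minimax lower bound, over-segmentation, total variation.

## 1. Introduction

Many procedures for segmenting a series first draw up a list of candidate change-points and then select from it. The final answer can be no more accurate than the list, so the list is deliberately made too long. We ask what this precaution can gain in the model
$$Y_t=\mu_k+\varepsilon_t,\qquad \tau_{k-1}<t\le\tau_k,\quad k=1,\dots,K+1, \tag{1}$$
where $\tau_0=0$, $\tau_{K+1}=n$ and the $\varepsilon_t$ are independent $N(0,\sigma^2)$ variables. Write $\mathcal T^\star=\{\tau_1,\dots,\tau_K\}$, and let $J$ be a lower bound on the jumps $|\mu_{k+1}-\mu_k|$.

Harchaoui and Lévy-Leduc (2010), hereafter HL, take as candidates the jumps of the minimizer of
$$\frac1n\sum_{i=1}^n(Y_i-u_i)^2+\lambda\sum_{i=1}^{n-1}|u_{i+1}-u_i|. \tag{2}$$
They call this method LS-TV. Their refinement LS-TV\* collects $K_{\max}>K$ such candidates and selects among them by dynamic programming. They assess a list $\widehat{\mathcal T}$ through the two errors $\mathcal E(\widehat{\mathcal T}\|\mathcal T^\star)$ and $\mathcal E(\mathcal T^\star\|\widehat{\mathcal T})$, where
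$$\mathcal E(A\|B)=\sup_{b\in B}\inf_{a\in A}|a-b|.$$
For suitable $\lambda$, their Proposition 6 bounds the first error by a quantity slightly larger than $\sigma^2\log n/J^2$.

The usual benchmarks, such as that of Yao and Au (1989), concern estimators with exactly $K$ points. They do not say how far this bound can be improved, since the first error vanishes if every instant is listed. The answer must depend on the budget $K_{\max}$, which we denote by $L$.

We find this dependence when $K\to\infty$, the change-points are well separated, and
$$\rho=\sigma^2\log K/J^2\to\infty .$$
For the budgets in Table 1, the minimax value of $\mathcal E(\widehat{\mathcal T}\|\mathcal T^\star)$ is $(\kappa+o(1))\rho$.

| $L$ | $K$ | $K+\sqrt K$ | $K+K/\log K$ | $1.99K$ | $2K$ | $2.01K$ | $2.99K$ | $3K$ |
|---|---|---|---|---|---|---|---|---|
| $\kappa$ | $4$ | $2+\sqrt3$ | $2$ | $2$ | $4/3$ | $1$ | $1$ | $4/5$ |

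*Table 1. Some values given by Proposition 4.*

A vanishing proportion of extra candidates halves the error. Further candidates then bring no first-order gain until the budget approaches $2K$. At $2K$ the constant takes a value strictly between those of the two adjacent plateaus.

Section 2 describes a procedure attaining these values. Section 3 states the matching bounds, treats large budgets, and gives the trade-off between the two errors of HL. Section 4 compares LS-TV with these limits, and Section 5 concludes. All proofs are in Section 6.

## 2. Methodology

Let $\Theta_n$ be the class of signals in (1) with $K$ change-points, all jumps at least $J$ in absolute value, and all $K+1$ segments of length at least an integer $I$. The parameters $K,I,J,\sigma$ may depend on $n$ and are known.

### 2.1. From localization to the sharing of a budget

This subsection is motivation only. Around a jump of size $J$, the log-likelihood of the location decreases on average by $J^2/(2\sigma^2)$ per observation. The locations whose likelihood is at least $1/K$ times the maximum therefore typically fill an interval of length about $4\rho$. Covering it with $m$ candidates requires a radius $2\rho/m$. This explains the plateaus.

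A polynomial number of change-points have much wider or much narrower likelihoods. When $L$ is close to $mK$, the candidates saved on the narrow ones pay for the wide ones. The balance between these two rare events determines the remaining values of $\kappa$.

### 2.2. Implementation

Write $\bar Y(a,b]$ for the mean of $Y_{a+1},\dots,Y_b$, and let $G=\lfloor I/10\rfloor$. The procedure has two parameters, an integer radius $d\ge0$ and a level $s\in[0,2]$.

**(a) Pilot estimates.** Flag each $t\in[G,n-G]$ with $|\bar Y(t,t+G]-\bar Y(t-G,t]|>J/2$. Split the flagged points into clusters at gaps larger than $2G$. Let $q_k$ be the first point of the $k$th cluster, and set
$$\hat\mu_k^-=\bar Y(q_k-G,q_k],\qquad \hat\mu_k^+=\bar Y(q_k+G,q_k+2G].$$

**(b) Scores.** On the window $W_k=\{t:|t-q_k|\le2G\}$, compute
$$Z_k(t)=\operatorname{sign}(\hat\mu_k^+-\hat\mu_k^-)\,\frac{J}{\sigma^2\log K}\sum_{i=q_k-2G+1}^{t}\Big(\frac{\hat\mu_k^-+\hat\mu_k^+}{2}-Y_i\Big).$$

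**(c) Allocation.** Set
$$C_k=\{t\in W_k:Z_k(t)\ge\max Z_k-s\},\qquad N_k=\Big\lceil\frac{\operatorname{diam}C_k+1}{2d+1}\Big\rceil .$$

**(d) Placement.** Among the intervals $B$ of $N_k(2d+1)$ consecutive integers, choose one, $B_k$, that minimizes $\max_{W_k\setminus B}Z_k$. Cut $B_k$ into $N_k$ blocks of $2d+1$ integers and return their centres, projected onto $\{1,\dots,n-1\}$.

If more than $L$ points result, keep any $L$ of them. If a step is undefined, return an arbitrary point. With cumulative sums and running maxima, the time is $O(n)$.

Step (a) is a moving-sum scan, as in Eichinger and Kirch (2018). The set $C_k$ is a likelihood-ratio confidence set of the kind studied by Siegmund (1988). Letting the data determine the length of a list is an idea from coding theory, due to Forney (1968).

## 3. Theoretical results

We work under the following assumptions, as $n\to\infty$.

**(H1)** The $\varepsilon_t$ are independent $N(0,\sigma^2)$ variables.

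**(H2)** $K\to\infty$ and $n\ge2(K+1)I$.

**(H3)** $IJ^2/(\sigma^2\log n)\to\infty$.

**(H4)** $\rho=\sigma^2\log K/J^2\to\infty$.

Assumption (H3) is the separation implied by Assumptions (A2) and (A3) of HL, and it gives $I/\rho\to\infty$. Unlike HL, we require $K$ to grow. The assumptions on the parameters hold, for example, when $J$ and $\sigma$ are fixed, $I=\lfloor\log^2n\rfloor$ and $K=\lfloor n^\alpha\rfloor$ with $0<\alpha<1$.

An estimator with budget $L$ is a possibly randomized subset of $\{1,\dots,n-1\}$ with at most $L$ points. For a sequence of radii $d_n$, consider
$$\inf_{\Theta_n}\ \mathbb P\big(\mathcal E(\widehat{\mathcal T}\|\mathcal T^\star)\le d_n\big).$$
We call $d_n$ *attainable* if this tends to one for some sequence of estimators with budget $L$, and *unattainable* if it tends to zero for every such sequence. The abbreviation w.h.p. means with probability tending to one.

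### 3.1. Budgets proportional to the number of change-points

*Discussion and related works.* The closest results concern the Hausdorff distance, which is the larger of the two errors. Cho and Kirch (2022) obtain the rate $\sigma^2\log K/J^2$, and Verzelen et al. (2023) establish optimal rates up to numerical constants. For $L=K$, the constant 4 below is the one suggested by the classical Chernoff bound for testing two locations. Puhalskii and Spokoiny (1998) give a general theory of such large-deviation minimax bounds. Our subject is $L>K$.

For the one-sided error, Lin et al. (2016) derive upper bounds from $\ell_2$ rates. They observe that this error is uninformative unless some other feature of the estimator is controlled. Zlatanov et al. (2026) study lists of a fixed size for one parameter under squared loss, and identify the best list with a quantizer of the posterior. We know of no earlier minimax constant for change-points that share a budget $L>K$.

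For $\ell>0$ and $0\le s\le1$, define
$$g(\ell,s)=\frac\ell8+\frac{2s^2}{\ell},\qquad f(\ell,s)=1+s-g(\ell,s)=1-\frac{(\ell-4s)^2}{8\ell},\qquad \omega_s=\sqrt{1-s^2}.$$
The function $g(\cdot,s)$ decreases on $(0,4s]$ and increases afterwards. Also $4(1-\omega_s)\le4s\le4(1+\omega_s)$, and
$$f(\ell,s)-s=1-g(\ell,s)=\frac{16\omega_s^2-(\ell-4)^2}{8\ell}. \tag{3}$$

Put $M=100$. For an absolutely continuous $\psi$ on $[-M,M]$ with $\psi(0)=0$, let
$$\mathcal I(\psi)=\frac12\int_{-M}^M\Big(\psi'(x)+\frac{\operatorname{sign}x}{2}\Big)^2dx,$$
and let $\mathcal I=\infty$ for other continuous functions. The first lemma bounds the cost of an atypical likelihood.

**Lemma 1.** *Let $-M\le x\le y\le z\le M$, $\ell>0$ and $s\in[0,1]$.*

*(a) If $x\le0\le z$, $z-x\ge\ell\ge4s$, $\min(\psi(x),\psi(z))\ge v$ and $\psi(y)\ge v+s$, then $\mathcal I(\psi)\ge g(\ell,s)+v$.*

*(b) If $z-x\le\ell\le4s$, $\psi(y)\ge0$ and $\psi(x)=\psi(z)=\psi(y)-s$, then $\mathcal I(\psi)\ge g(\ell,s)-s$.*

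*(c) If $x\ge0$, $z-x\le\ell\le4s$ and, for some $\beta\ge0$,*
$$\psi(y)-\psi(x)\ge s+\beta(y-x),\qquad \psi(y)-\psi(z)\ge s-\beta(z-y),$$
*then $\mathcal I(\psi)\ge g(\ell,s)$.*

The second lemma controls the procedure of Section 2.2.

**Lemma 2.** *Assume (H1)–(H4). Fix $a>0$, $s\in[0,1]$ and an integer $m\ge1$ such that*
$$2am>4(1+\omega_s)\qquad\text{and, if } m\ge2,\qquad 2a(m-1)<4(1-\omega_s). \tag{4}$$
*Run the procedure with $d=\lfloor a\rho\rfloor$. For every $\delta>0$, the following hold w.h.p., uniformly over $\Theta_n$.*

*(a) $\tau_k\in B_k$ for all $k$.*

*(b) $\sum_k(N_k-m)_+\le K^{f(2am,s)+\delta}$.*

*(c) If $m\ge2$ and $f(2a(m-1),s)>\delta$, then $N_k\le m-1$ for at least $K^{f(2a(m-1),s)-\delta}$ indices $k$.*

The third lemma applies to every estimator.

**Lemma 3.** *Assume (H1)–(H4) and fix $s\in(0,1)$. For large $n$ there is a prior on $\Theta_n$, and there are i.i.d. variables $\Lambda_1,\dots,\Lambda_K\in(0,2M+1]$ under the joint law of signal and noise, with the following properties.*

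*(a) $\Lambda_1\to4s$ in probability.*

*(b) For fixed $\ell\in(0,4s]$, $\ \mathbb P(\Lambda_1\le\ell)\le K^{f(\ell,s)-1+o(1)}+2K^{-2}$.*

*(c) For fixed $\ell\in[4s,8]$, $\ \mathbb P(\Lambda_1>\ell)\ge K^{f(\ell,s)-1-o(1)}$.*

*(d) Take an estimator with budget $L$ and an integer $d\le I/2$. There are random integers $n_k\ge0$ with $\sum_k n_k\le L$, and random $p_k\in[0,1]$ with $p_k=1$ when $n_k=0$, such that*
$$\mathbb P\big(\mathcal E(\widehat{\mathcal T}\|\mathcal T^\star)\le d\big)\le\mathbb E\exp\Big(-\sum_kp_k\Big).$$
*With probability at least $1-3/K$, for an absolute constant $C$ and all $k$,*
$$p_k\ge C^{-1}K^{-s}\big(\Lambda_k-n_k(2d+1)/\rho\big). \tag{5}$$

Our main result follows from Lemmas 2 and 3.

**Proposition 4.** *Assume (H1)–(H4). Let $L=mK+R$, where $m\ge1$ is a fixed integer and $|R|\le K/2$. Suppose that either $R\ge0$ for all $n$, or $m\ge2$ and $R<0$ for all $n$. Suppose also that $\log(1+|R|)/\log K\to\gamma$. Put*
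$$\omega=\min\Big\{\sqrt{1-\gamma^2},\ \frac1{2m-1}\Big\},\qquad 
\kappa=\begin{cases}\dfrac{2(1+\omega)}{m}&\text{if }R\ge0,\\[2mm] \dfrac{2(1-\omega)}{m-1}&\text{if }R<0.\end{cases}$$
*Then the radius $a\rho$ is attainable for every $a>\kappa$ and unattainable for every $a<\kappa$. In particular, if $L=\lfloor xK\rfloor$ with $x\ge1$ fixed, then $\kappa=4/(\lfloor x\rfloor+\lceil x\rceil-1)$.*

When $K$ is a power of $n$ and $L=O(K)$, no method can therefore improve on the order $\sigma^2\log n/J^2$.

### 3.2. Large budgets and the two types of error

**Proposition 5.** *Assume (H1)–(H4) and $L/K\to\infty$. A sequence of integer radii $d\ge0$ is attainable if $\liminf(2d+1)L/(K\rho)>4$. It is unattainable if $\limsup(2d+1)L/(K\rho)<4$.*

With $d=0$, this says that $(4+o(1))\sigma^2K\log K/J^2$ candidates are necessary and sufficient for a list to contain all the change-points exactly.

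HL explore numerically how one error rises as the other falls. The next result gives the best possible trade-off.

**Proposition 6.** *Assume (H1)–(H4), impose no budget, and fix $a,b\ge0$. Consider*
$$\inf_{\Theta_n}\ \mathbb P\big(\mathcal E(\widehat{\mathcal T}\|\mathcal T^\star)\le a\rho,\ \ \mathcal E(\mathcal T^\star\|\widehat{\mathcal T})\le b\rho\big).$$
*If $b>4$ and $a+b>8$, this tends to one for some sequence of estimators. If $b<4$ or $a+b<8$, it tends to zero for every sequence of estimators.*

## 4. Comparison with LS-TV and LS-TV\*

Let $\hat u$ minimize (2), and let $\widehat{\mathcal T}_\lambda=\{t:\hat u_t\ne\hat u_{t+1}\}$.

**Proposition 7.** *(a) Assume (H1). Let $1\le d\le I$ be an integer and let $0<\theta<1$. For every signal in $\Theta_n$, with probability at least*
$$1-2K\exp\big(-(1-\theta)^2dJ^2/(4\sigma^2)\big),$$
*we have $\mathcal E(\widehat{\mathcal T}_\lambda\|\mathcal T^\star)<d$ simultaneously for all $\lambda$ with $0<n\lambda\le\theta IJ/2$.*

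*(b) Assume (H1)–(H4), and take any signals in $\Theta_n$ whose jumps all have absolute value $J$. Let $a<4$ and $1\le L=o(n\min(1,J^2/\sigma^2))$. Then w.h.p. every $\lambda>0$ with $|\widehat{\mathcal T}_\lambda|\le L$ satisfies $\mathcal E(\widehat{\mathcal T}_\lambda\|\mathcal T^\star)>a\rho$.*

*(c) Under (H1)–(H4) and for the same signals, if $\max(\sigma,\sigma^2/J)\ll n\lambda_n\ll IJ$, then $\mathcal E(\widehat{\mathcal T}_{\lambda_n}\|\mathcal T^\star)/\rho\to4$ in probability.*

For Gaussian noise, part (a) sharpens Proposition 6 of HL and removes its requirement that the radius dominate $n\lambda/J$. Related bounds involving $\log n$ are due to Lin et al. (2016) and Zhang (2019).

Part (b) covers every data-driven choice of $\lambda$. It also covers every subsequent selection among the candidates, including LS-TV\*. For fixed $J/\sigma$, no budget $o(n)$ brings LS-TV below the constant 4, whereas $K+K/\log K$ well-placed candidates give the constant 2. This limitation holds for every pattern of jump signs, unlike the staircase effect of Rojas and Wahlberg (2014).

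## 5. Conclusion and prospects

Under (H1)–(H4), and for budgets proportional to $K$, the gain from over-segmentation occurs in narrow windows around the multiples of $K$. Realizing it requires sending the spare candidates to the change-points whose likelihood is unusually flat.

Our procedure uses $K,I,J$ and $\sigma$, and we have not addressed adaptation to them. Nor have we treated non-Gaussian noise, bounded $K$, or bounded $\rho$. In the last case the discreteness of the locations should affect the constants.

## 6. Proofs

Write $c=\log K$, $\xi_t=\varepsilon_1+\dots+\varepsilon_t$ and $\alpha_k=\operatorname{sign}(\mu_{k+1}-\mu_k)$. For $x\in\rho^{-1}\mathbb Z$ with $\rho|x|\le I/2$, set
$$X_k(x)=-\alpha_k\frac{J}{\sigma^2c}\,(\xi_{\tau_k+\rho x}-\xi_{\tau_k}).$$
These processes use disjoint noise variables, and $X_k(x)$ has variance $|x|/c$. After enlarging the probability space, we extend them to $\mathbb R$ so that the $\sqrt c\,X_k$ are independent two-sided Brownian motions. Their law does not depend on the signal.

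Put $\Psi_k(x)=X_k(x)-|x|/2$. We use two consequences of Schilder's theorem, for the uniform norm on $[-M,M]$. They are justified in the Appendix.

**(S1)** Let $F_n$ be sets of continuous paths. Suppose that every subsequential uniform limit of paths $\psi_n\in F_n$ has $\mathcal I\ge v$. Then $\mathbb P(\Psi_k\in F_n)\le K^{-v+o(1)}$.

**(S2)** For fixed $\psi$ and $\delta>0$, $\ \mathbb P(\|\Psi_k-\psi\|_\infty<\delta)\ge K^{-\mathcal I(\psi)-o(1)}$.

To confine attention to $[-M,M]$, define
$$\Gamma_k=\{X_k(x)-|x|/4<-2\ \text{ for all }|x|\ge M-1\}.$$
For $x\ge0$, the process $\exp\{\frac c4(X_k(x)-x/4)\}$ is a supermartingale with mean $e^{-cx/32}$. The maximal inequality, applied on each side, gives
$$\mathbb P(\Gamma_k\text{ fails})\le2e^{c/2-99c/32}\le2K^{-2}. \tag{6}$$

**Proof of Lemma 1.** We may assume $\mathcal I(\psi)<\infty$. With $l=z-x$, expanding the square and using the Cauchy–Schwarz inequality gives
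$$\mathcal I(\psi)\ge\frac1{2l}\Big(\int_x^z|\psi'|\Big)^2+\frac l8+\frac12\int_x^z\psi'(t)\operatorname{sign}(t)\,dt. \tag{7}$$
When $x\le0\le z$, the last integral equals $\psi(x)+\psi(z)$.

(a) Put $r=(\psi(x)+\psi(z))/2-v\ge0$. Then $\int_x^z|\psi'|\ge2(s-r)_+$, so
$$\mathcal I(\psi)\ge2(s-r)_+^2/l+l/8+r+v.$$
This is nondecreasing in $r\ge0$, because $l\ge4s$. It is therefore at least $g(l,s)+v\ge g(\ell,s)+v$.

(b) Here $\int_x^z|\psi'|\ge2s$. The last term of (7) is $\psi(y)-s\ge-s$ if $x\le0\le z$, and is zero otherwise. Hence $\mathcal I(\psi)\ge g(l,s)-s\ge g(\ell,s)-s$.

(c) Put $b=\beta+1/2$, $l_1=y-x$ and $l_2=z-y$. Both lengths are positive, since $s>0$. The function $\psi(t)+t/2$ rises by at least $s+bl_1$ on $[x,y]$ and falls by at least $s-bl_2$ on $[y,z]$. With $l_3=\min(l_2,s/b)$,
$$\mathcal I(\psi)\ge\frac{(s+bl_1)^2}{2l_1}+\frac{(s-bl_3)^2}{2l_3}=\frac{s^2}2\Big(\frac1{l_1}+\frac1{l_3}\Big)+\frac{b^2}2(l_1+l_3).$$
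This is at least $g(l_1+l_3,s)\ge g(\ell,s)$. □

**Proof of Lemma 2.** We first establish (8)–(10), which hold for all $d\ge0$ and $s\in[0,2]$.

Let $\eta=2\sigma J^{-1}\sqrt{\log n/G}$, which tends to zero by (H3). With probability at least $1-2/n$, every mean of $G$ consecutive noise variables is at most $\eta J$ in absolute value. We work on this event and on all the $\Gamma_k$, with $\eta<1/4$.

Each $\tau_k$ is then flagged, and each flagged point is at distance less than $G$ from some $\tau_k$. So there are $K$ clusters, and $\tau_k-G<q_k\le\tau_k$. The estimates $\hat\mu_k^-$ and $\hat\mu_k^+$ are within $\eta J$ of $\mu_k$ and $\mu_{k+1}$. The window $W_k$ contains $[\tau_k-G,\tau_k+G]$ and lies in $[\tau_k-3G,\tau_k+2G]$. On this window,
$$Z_k(\tau_k+\rho x)-Z_k(\tau_k)=\Psi_k(x)-\beta_k^{\pm}|x|\ \le\ V_k(x):=\Psi_k(x)+\eta|x|. \tag{8}$$
Here the random numbers $\beta_k^+$, used for $x>0$, and $\beta_k^-$, used for $x<0$, are at least $-\eta$.

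Let $D_k$ be the diameter of $\{x\in\mathbb R:V_k(x)\ge-s\}$. The $D_k$ are i.i.d. On $\Gamma_k$ this set lies in $(-M+1,M-1)$. By (8) it contains $(C_k-\tau_k)/\rho$, so
$$N_k\le\lceil(\rho D_k+1)/(2d+1)\rceil. \tag{9}$$

Next, $\tau_k\notin B_k$ implies both
$$\max Z_k-Z_k(\tau_k)>s\qquad\text{and}\qquad \operatorname{diam}\{t:Z_k(t)\ge Z_k(\tau_k)\}\ge N_k(2d+1). \tag{10}$$
Indeed, some admissible interval contains $C_k$, so all scores outside $B_k$ are below $\max Z_k-s$. If some admissible interval contained $\{Z_k\ge Z_k(\tau_k)\}$, all scores outside $B_k$ would be below $Z_k(\tau_k)$, forcing $\tau_k\in B_k$.

(a) Suppose that $\tau_k\notin B_k$, and let $\tau_k+\rho y$ maximize $Z_k$.

If $N_k\ge m$, let $x\le0\le z$ be the rescaled extreme points of the set in (10). Then $x\le y\le z$ and
$$V_k(x)\ge0,\qquad V_k(z)\ge0,\qquad V_k(y)>s,\qquad z-x\ge2am-o(1).$$
By (S1) and Lemma 1(a) with $v=0$, this has probability at most $K^{-g(2am,s)+o(1)}$.

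If $N_k\le m-1$, then $m\ge2$, and $s>0$ by (4). By symmetry, suppose $y>0$. Let $x<y<z$ be the nearest points of $\rho^{-1}\mathbb Z$ on either side of $y$ that lie outside $(C_k-\tau_k)/\rho$. They belong to $[-M,M]$, and $x\ge0$ because $\tau_k\notin C_k$. Moreover $z-x\le2a(m-1)+o(1)$, and by (8),
$$\Psi_k(y)-\Psi_k(x)>s+\beta_k^+(y-x),\qquad \Psi_k(y)-\Psi_k(z)>s-\beta_k^+(z-y).$$
Consider a uniformly convergent sequence of paths with these properties, and pass to a subsequence along which $x,y,z$ converge. The first inequality and $\beta_k^+\ge-\eta$ show that the limit of $y-x$ is positive. The same inequality then shows that $\beta_k^+$ is bounded. Along a further subsequence it converges to some $\beta\ge0$, and Lemma 1(c) applies to the limit. By (S1), this case has probability at most $K^{-g(2a(m-1),s)+o(1)}$.

By (3) and (4), both values of $g$ exceed one. A union bound over $k$ proves (a).

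(b) By (9), the $N_k$ are bounded by a constant, and $N_k>m$ implies $D_k\ge2am-o(1)$. Apply (S1) and Lemma 1(a) with $v=-s$ and $y=0$. The last event, intersected with $\Gamma_k$, has probability at most $K^{f(2am,s)-1+o(1)}$. Markov's inequality gives (b).

(c) Fix $0<\ell<2a(m-1)$ and $s'>s$. By (9), $D_k\le\ell$ implies $N_k\le m-1$ for large $n$. For $D_k\le\ell$ it suffices that $V_k(\pm\ell/2)<-s'$ and that, beyond each of these two points, $V_k$ never exceeds its value there by more than $s'-s$. The second condition is independent of the first and holds w.h.p. Since $\ell<4s'$, the Gaussian tail asymptotics give the first condition probability
$$K^{-(4s'-\ell)^2/(8\ell)+o(1)}.$$
Take $\ell$ close to $2a(m-1)$ and $s'$ close to $s$. The number of $k$ with $D_k\le\ell$ is then binomial with mean at least $K^{f(2a(m-1),s)-\delta/2}$. Chebyshev's inequality gives (c). □

**Proof of Lemma 3.** Let the levels alternate between $0$ and $J$. Put $A=\lfloor I/4\rfloor$ and $\zeta=\sqrt{\rho/I}\to0$. Let $\tau_k=2kI+U_k$, where the $U_k$ are independent with
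$$\mathbb P(U_k=i)\propto\exp(-\zeta c|i|/\rho),\qquad |i|\le A.$$
By (H2), the signal belongs to $\Theta_n$. The prior is tapered because an estimator could save candidates on change-points near the ends of their supports. For large $n$,
$$\mathbb P(|U_k|>A/2)\le\exp(-\zeta c\lfloor A/2\rfloor/\rho)\le K^{-2}. \tag{11}$$

The supports of the $\tau_k$ are disjoint, so the likelihood factorizes and the $\tau_k$ are independent given $Y$. In terms of the true location, the posterior mass of a point $\tau_k+\rho x$ of the $k$th support is proportional to $K^{H_k(x)}$, where
$$H_k(x)=\Psi_k(x)-\zeta\big(|U_k/\rho+x|-|U_k/\rho|\big),\qquad |H_k(x)-\Psi_k(x)|\le\zeta|x|.$$
Use this formula to define $H_k$ for all $x$. Let $\mathbb L=\rho^{-1}\mathbb Z\cap[-M,M]$ and $H_k^*=\max_{\mathbb L}H_k\ge0$, and set
$$\Lambda_k=\rho^{-1}\,\#\{x\in\mathbb L:H_k(x)\ge H_k^*-s\}.$$
The pairs $(U_k,X_k)$ are i.i.d., and hence so are the $\Lambda_k$.

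(a) On $[-M,M]$, $H_1$ converges uniformly in probability to $-|x|/2$. This gives (a).

(b) On $\Gamma_k$ and for large $n$,
$$H_k(x)<-2-|x|/8\qquad\text{for }|x|\ge M-1. \tag{12}$$
Let $y$ maximize $H_k$ on $\mathbb L$. Let $x<y<z$ be the nearest points of $\mathbb L$ at which $H_k<H_k^*-s$. They exist by (12). If $\Lambda_k\le\ell$, then $z-x\le\ell+1/\rho$.

At $x+1/\rho$ and $z-1/\rho$ we have $H_k\ge H_k^*-s$. Any uniform limit $\psi$ of such paths therefore satisfies $\psi(x)=\psi(z)=\psi(y)-s$ and $\psi(y)\ge0$ at suitable limit points. Lemma 1(b), (S1) and (6) give (b).

(c) Take $\ell<\ell_1<9$ and $0<s_1<s$. Let $\psi$ be even, equal to $-2s_1x/\ell_1$ on $[0,\ell_1/2]$, and of slope $-1/2$ afterwards. Then $\mathcal I(\psi)=1-f(\ell_1,s_1)$.

If $\|\Psi_k-\psi\|_\infty<(s-s_1)/3$, then $\|H_k-\psi\|_\infty\le(s-s_1)/2$ for large $n$. Every point of $\mathbb L\cap[-\ell_1/2,\ell_1/2]$ is then counted in $\Lambda_k$, so $\Lambda_k>\ell$. Apply (S2), and let $(\ell_1,s_1)\to(\ell,s)$.

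(d) Let $n_k$ be the number of candidates within distance $d$ of the $k$th support. The supports are more than $2d$ apart, so $\sum_kn_k\le L$. Let $p_k$ be the posterior probability that no candidate is within distance $d$ of $\tau_k$. Given $Y$ and any randomization, the probability of success is $\prod_k(1-p_k)\le\exp(-\sum_kp_k)$.

By (6) and (11), with probability at least $1-3/K$ all the $\Gamma_k$ hold and all $|U_k|\le A/2$. Then $\tau_k+\rho\mathbb L$ lies in the $k$th support. By (12), the normalizing constant of the posterior is at most
$$(2M\rho+1)K^{H_k^*}+\sum_{i\in\mathbb Z}e^{-c|i|/(8\rho)}\le C\rho K^{H_k^*}.$$
So $\rho\Lambda_k$ locations each have posterior mass at least $K^{-s}/(C\rho)$. The candidates cover at most $n_k(2d+1)$ of them, which proves (5). □

**Proof of Proposition 4.** For $m\ge2$ and any real $w$,
$$\frac{1+w}{m}<\frac{1-w}{m-1}\iff w<\frac1{2m-1}. \tag{13}$$
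At $w=1/(2m-1)$, both fractions on the left equal $2/(2m-1)$.

*Lower bound.* Fix $0<a<\kappa$ and put $d=\lfloor a\rho\rfloor$. For $a_1>a$ and $s\in(0,1)$ to be chosen, apply Lemma 3 and set
$$\nu_k=\min\{m+1,\ \lceil\Lambda_k/(2a_1)\rceil\}\ge1.$$
If $1\le n_k<\nu_k$, then $\Lambda_k>2a_1n_k$. Since $(2d+1)/\rho\le a+a_1$ for large $n$, inequality (5) gives $p_k\ge(a_1-a)K^{-s}/C$. If $n_k=0$, then $p_k=1$. At least $(\sum_k\nu_k-L)/(m+1)$ indices satisfy $n_k<\nu_k$.

The worst-case probability of success is at most its average under the prior. It therefore suffices to show that
$$K^{-s}\Big(\sum_k\nu_k-L\Big)\to\infty\quad\text{in probability.} \tag{14}$$

*Case 1: $R\ge0$ and $\omega>0$.* Choose $s$ with $0<\omega_s<\omega$ and $2(1+\omega_s)/m>a$. Then $\gamma<s<1$. Choose $a_1$ with
$$\max(a,2/m)<a_1<2(1+\omega_s)/m.$$
By (3), $f(2a_1m,s)>s$. By Lemma 3(c) and independence, there is $\delta>0$ such that w.h.p. at least $K^{s+\delta}$ indices have $\nu_k=m+1$.

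If $m\ge2$, then (13) gives $2a_1(m-1)<4(1-\omega_s)$, so $f(2a_1(m-1),s)<s$. By Lemma 3(b) and Markov's inequality, w.h.p. at most $K^s$ indices have $\nu_k<m$. If $m=1$, there are none. Hence $\sum_k\nu_k-L\ge K^{s+\delta}-mK^s-R$, which proves (14).

*Case 2: $R\ge0$ and $\omega=0$.* Here $\kappa=2/m$. Choose $a<a_1<2/m$ and $s<1$ with $4s>2a_1m$. By Lemma 3(a), $\nu_k=m+1$ for all but $o_P(K)$ indices. Since $R\le K/2$, (14) follows.

*Case 3: $R<0$ and $\omega=1/(2m-1)$.* Case 1, applied to the larger budget $mK$, gives the same $\kappa$.

*Case 4: $R<0$ and $\omega=\sqrt{1-\gamma^2}<1/(2m-1)$.* Choose $s\in(0,\gamma)$ close to $\gamma$, and $a_1$ with $a<a_1<2(1-\omega_s)/(m-1)$. As in Case 1, w.h.p. at most $K^s$ indices have $\nu_k<m$. Hence $\sum_k\nu_k-L\ge|R|-mK^s$, which proves (14).

*Upper bound.* It suffices to treat values $a>\kappa$ arbitrarily close to $\kappa$. By Lemma 2(a), we need only find $s$ such that (4) holds and $\sum_kN_k\le L$ w.h.p.

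*Case A: $R\ge0$, and either $m=1$ or $\omega<1/(2m-1)$.* Take $s=\gamma$, so that $\omega_s=\omega$. By (13), condition (4) holds for $a$ slightly above $\kappa$. By (3), $f(2am,s)<\gamma$. Lemma 2(b) gives $\sum_kN_k-mK\le K^{\gamma-\delta}$ for some $\delta>0$. If $\gamma>0$, this is eventually at most $R$. If $\gamma=0$, the left side is an integer smaller than one, so it is again at most $R$.

*Case B: $m\ge2$, $\omega>0$, and either $R<0$ or $\omega=1/(2m-1)$.* Here $\kappa=2(1-\omega)/(m-1)$. Choose $s_1$ with $\omega_{s_1}\in(0,\omega)$ close to $\omega$, and put $a=2(1-\omega_{s_1})/(m-1)$. Then $\gamma<s_1<1$, and $2am>4(1+\omega_{s_1})$ by (13). By (3),
$$f(2a(m-1),s_1)=s_1>\max\{\gamma,\ f(2am,s_1)\}.$$
For $s$ slightly larger than $s_1$, condition (4) holds. By continuity we still have $f(2a(m-1),s)>\max\{\gamma,f(2am,s)\}$. Lemma 2(b) and (c) now give $\sum_kN_k\le mK-|R|\le L$ w.h.p.

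*Case C: $R<0$ and $\omega=0$.* Here $\kappa=2/(m-1)$. Apply Case A to the budget $(m-1)K+\lfloor K/2\rfloor\le L$.

Finally, let $L=\lfloor xK\rfloor$ and take for $m$ the integer nearest to $x$, rounding down at half-integers. Then $\gamma=0$ if $x$ is an integer, and $\gamma=1$ otherwise. This gives the stated formula. □

**Proof of Proposition 5.** For attainability, run the procedure with $s\in(1,2]$ such that $4s<\liminf(2d+1)L/(K\rho)$. By (8) and (10), $\tau_k\notin B_k$ implies $\sup V_k>s$. By the law of the maximum of a Brownian motion with drift, this has probability at most $2K^{-(1-2\eta)s}=o(1/K)$.

Next, $D_k\to4s$ in probability, and $D_k\le2M$ on $\Gamma_k$. So (9) gives
$$\sum_kN_k\le K+(4s+o_P(1))\frac{K\rho}{2d+1},$$
which is w.h.p. at most $L$.

For unattainability, note that $d=o(\rho)$, so Lemma 3 applies. Choose $s<1$ with $4s>\limsup(2d+1)L/(K\rho)$. Summing (5) and using Lemma 3(a) shows that w.h.p. $\sum_kp_k$ is at least a positive constant times $K^{1-s}$. □

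**Proof of Proposition 6.** Suppose that $b<4$ or $a+b<8$, and put $a'=\min(a,b)$. Then $(a'+b)/2<4$. On the event in the statement, splitting the candidates at gaps larger than $I/2$ gives $K$ clusters. The $k$th lies within $b\rho$ of $\tau_k$ and has a point within $a'\rho$ of $\tau_k$. The midpoint of its two extreme points is therefore within $(a'+b)\rho/2$ of $\tau_k$. After rounding, these midpoints form an estimator with budget $K$. Proposition 4 with $L=K$ gives the claim.

Suppose that $b>4$ and $a+b>8$. Choose $4<a_0<\min\{b,(a+b)/2\}$, and an estimator with budget $K$ attaining $a_0\rho$. When it succeeds, each of its points is within $a_0\rho$ of a different change-point. Add all integers within distance $(\lfloor a_0\rho\rfloor-\lfloor a\rho\rfloor)_+$ of its points. The first error is then at most $a\rho$. The second is at most $\max\{a_0\rho,(2a_0-a)\rho+1\}$, which is eventually below $b\rho$. □

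**Proof of Proposition 7.** Put $h=n\lambda$ and $r_t=\sum_{i\le t}(Y_i-\hat u_i)$. The optimality conditions for (2), as in Lemma 3 of HL, are
$$r_0=r_n=0,\qquad |r_t|\le h/2,\qquad r_t=-\tfrac h2\operatorname{sign}(\hat u_{t+1}-\hat u_t)\ \text{ for }t\in\widehat{\mathcal T}_\lambda. \tag{15}$$

(a) By symmetry, consider an upward true jump at $\tau$. Suppose that $\hat u$ has no upward jump at distance less than $d$ from $\tau$. Let $l$ be the distance to its next upward jump on the right, truncated at $I$. Define $l'$ likewise on the left. Then $d\le l,l'\le I$, and $\hat u$ is nonincreasing on $(\tau-l',\tau+l]$.

By (15), $r_{\tau+l}-r_\tau\le0$ if $l<I$, and $r_{\tau+l}-r_\tau\le h$ in any case. The left side is analogous. Hence
$$\bar Y(\tau,\tau+l]\le\hat u_{\tau+1}+h/I,\qquad \bar Y(\tau-l',\tau]\ge\hat u_\tau-h/I.$$
So the mean noise on $(\tau-l',\tau]$ exceeds the mean noise on $(\tau,\tau+l]$ by at least $(1-\theta)J$.

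For a Brownian motion $B$, time inversion and reflection show that $\sup_{l\ge d}B(l)/l$ has the law of $|N|/\sqrt d$, with $N$ standard normal. Let $N'$ be an independent copy of $N$. The probability that such $l,l'$ exist is at most
$$\mathbb P\big(|N|+|N'|\ge(1-\theta)J\sqrt d/\sigma\big)\le2\exp\big(-(1-\theta)^2dJ^2/(4\sigma^2)\big).$$
This noise event does not involve $\lambda$. A union bound over the change-points proves (a).

(b) Choose integers $w$ with
$$\max(1,\sigma^2/J^2)\ll w\ll\min(\rho,\ n/L),$$
which the assumptions allow, and put $h_0=\sigma\sqrt w$.

*Penalties $h\le h_0$ give too many jumps.* Take $\lfloor n/(2w)\rfloor$ disjoint blocks of length $2w$. If $\hat u$ is constant on a block, (15) shows that the sums of $Y$ over its two halves differ by at most $2h_0$. This difference is Gaussian with variance $2h_0^2$. Whatever its mean, it exceeds $2h_0$ in absolute value with probability at least $\mathbb P(|N|>\sqrt2)>0.15$. The blocks are independent. So w.h.p. $|\widehat{\mathcal T}_\lambda|\ge n/(20w)>L$ for all $h\le h_0$.

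*Penalties $h>h_0$ miss a change-point.* We may assume $a>0$. Put $d=\lfloor a\rho\rfloor$ and $p=d+2w$. Consider a true change-point $\tau$, say upward, and let $\bar\mu$ be the average of the two adjacent levels. For $|i|\le p$, put
$$Q(i)=\sum_{t\le\tau+i}(Y_t-\bar\mu)-\sum_{t\le\tau}(Y_t-\bar\mu).$$
Let $\chi$ be the even, piecewise linear function with values $0$ on $[0,d]$, $-h_0/4$ at $d+w$, and $h_0/4$ at $p$. Let $E_\tau$ be the event that $|Q(i)-\chi(i)|<h_0/10$ for all $|i|\le p$. On $E_\tau$, the oscillation of $Q$ is less than $h_0$, and
$$Q(\pm(d+w))<Q(i)<Q(\pm p)\qquad\text{for }|i|\le d. \tag{16}$$

We claim that on $E_\tau$, for every $h>h_0$, the fit $\hat u$ has no jump at $t=\tau+i$ with $|i|\le d$. Suppose it has an upward one, so that $r_t=-h/2$. Either $\hat u_{t+1}>\bar\mu$ or $\hat u_t<\bar\mu$.

In the first case, let $b$ be the largest index such that $\hat u>\bar\mu$ on $(t,b]$. For $t<t'\le b$,
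$$\sum_{t<j\le t'}(Y_j-\bar\mu)>r_{t'}-r_t\ge0.$$
By (16), this forces $b<\tau+d+w$. Then $b$ is a downward jump, so $r_b=h/2$ and $Q(b-\tau)-Q(i)>h$. This contradicts the bound on the oscillation. The second case is the same argument run to the left of $t$. For a downward jump, reverse the signs and use $\pm p$ in place of $\pm(d+w)$. The claim follows.

It remains to bound $\mathbb P(E_\tau)$ from below. Under the law $\mathbb P_0$ that gives the $2p$ relevant observations mean $\bar\mu$, the process $Q/\sigma$ is a two-sided Brownian motion sampled at the integers. We have $\int\chi'^2=5\sigma^2/8$. The Cameron–Martin formula and Jensen's inequality give
$$\mathbb P_0(E_\tau)\ge e^{-5/16}\,\mathbb P\Big(\sup_{[0,p]}|B|<\sqrt w/10\Big)^2\ge e^{-5/16-25\pi^2p/w}=K^{-o(1)}.$$
Here we used the standard bound $\mathbb P(\sup_{[0,p]}|B|<v)\ge e^{-\pi^2p/(8v^2)}$, and $p/w=o(c)$. On $E_\tau$ we have $Q(\pm p)>0$, so
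$$\frac{d\mathbb P}{d\mathbb P_0}=\exp\Big(\frac{J\,(Q(p)+Q(-p))}{2\sigma^2}-\frac{pJ^2}{4\sigma^2}\Big)\ge K^{-a/4-o(1)}.$$
Thus $\mathbb P(E_\tau)\ge K^{-a/4-o(1)}$. The $K$ events $E_\tau$ are independent, because $2p<I$. Since $a<4$, w.h.p. one of them occurs. This proves (b).

(c) The upper bound follows from (a), with $\theta=2n\lambda_n/(IJ)\to0$ and $d=\lceil a\rho\rceil$ for any $a>4$. For the lower bound, choose $w$ with $\max(1,\sigma^2/J^2)\ll w\ll\min(\rho,(n\lambda_n/\sigma)^2)$, and apply the second half of the proof of (b). □

## Appendix

**Discussion of (S1) and (S2).** Apply Schilder's theorem (Dembo and Zeitouni, 1998, Theorem 5.2.3) to the two halves of $X_k$. It states that $\mathcal I$ has compact sublevel sets in $C[-M,M]$ and that, for closed $F$ and open $O$,
$$\limsup\frac{\log\mathbb P(\Psi_k\in F)}{\log K}\le-\inf_F\mathcal I,\qquad \liminf\frac{\log\mathbb P(\Psi_k\in O)}{\log K}\ge-\inf_O\mathcal I.$$
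The second inequality gives (S2).

Statement (S1) is trivial for $v\le0$. Otherwise take $0\le v'<v$. If the distance from $F_n$ to the compact set $\{\mathcal I\le v'\}$ tended to zero along a subsequence, some paths $\psi_n\in F_n$ would have a subsequential limit in that set, contrary to the hypothesis. So this distance is eventually at least some $\delta>0$. Apply the first inequality to the closed set of paths at distance at least $\delta$ from $\{\mathcal I\le v'\}$, and let $v'\uparrow v$.
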